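\documentclass[10pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\D}{{\mathscr D}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\epsilon}

\title{Approximating Norm-Based Design Criteria via Second-Order Cone Programming: the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

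\begin{document}
\maketitle

\begin{abstract}
We study optimal experimental design on a finite design space when the criterion is a unitarily invariant norm of the $k\times k$ covariance matrix. For every such norm we determine, up to $k^{o(1)}$, the best worst-case factor within which a second-order cone program of polynomial size can approximate the criterion. If $\varphi(r)$ is the norm of an orthogonal projection of rank $r$, this factor is
\[
\kappa=\max\left\{\frac{s\,\varphi(r)}{r\,\varphi(s)}:\ 1\le r\le s\le \min\{k,r^2\}\right\}.
\]
We first give an explicit formulation with factor $O(\kappa\log^{3/2}k)$. We then show that, for every $\eps>0$ and all large $k$, there are design problems of size polynomial in $k$, with nuisance parameters, on which the factor $\kappa k^{-\eps}$ requires $\exp(k^{c})$ cones, where $c=c(\eps)>0$. This holds even if arbitrary closed convex cones of dimension at most $k^c$ are allowed. For the homogeneous form of the $p$th mean criterion with $p\le -1$, the best factor is therefore $k^{(1+1/p)/2\pm o(1)}$.
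\end{abstract}

\section{Introduction}\label{intro}

Let $A_1,\ldots,A_n$ be the $m\times m$ information matrices of the points of a finite design space. We assume that they are positive semidefinite and that their sum is positive definite. Let $K\in\Re^{m\times k}$ have full column rank. For a positive weight vector $w$, the moment matrix and the covariance matrix of the $k$ parameters of interest are
\[
\cM(w)=\sum_{i=1}^n w_iA_i,\qquad C(w)=K^T\cM(w)^{-1}K .
\]
With $\Omega:=\{w\ge 0:\ \sum_i w_i=1\}$, we consider the problem
\begin{equation}\label{design}
\inf\{\cN(C(w)):\ w\in\Omega,\ w>0\},
\end{equation}
possibly with further constraints on $w$, where $\cN$ is a unitarily invariant norm. This class contains the following criteria (see \cite{Puk93} for background):
\begin{enumerate}[(i)]
\item A-criterion, $\cN(C)=\tr(C)$;
\item $p$th mean criterion in homogeneous form, $\cN(C)=(\tr(C^{-p}))^{-1/p}$ with $p\le -1$;
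\item E-criterion, $\cN(C)=\lambda_{\max}(C)$;
\item Ky Fan criterion, the sum of the $j$ largest eigenvalues of $C$.
\end{enumerate}

Lu and Pong \cite{LuP13} developed an interior point method for smooth design criteria. They compared it with a general conic solver on the A- and D-criterion, and left open whether the $p$th mean criterion has a reformulation that such a solver handles efficiently. Semidefinite formulations exist for rational $p$ \cite{Papp12,Sag13}, but their blocks grow with $k$. For the A- and D-criterion one can do better. Sagnol \cite{Sag11} and Sagnol and Harman \cite{SaH15} found second-order cone programming (SOCP) formulations of polynomial size, and those of \cite{SaH15} remain valid under arbitrary constraints on $w$, including integrality. This raises the question of how closely small SOCPs can follow the other criteria.

The closest negative results concern different sets. Fawzi \cite{Faw19} proved that the $3\times3$ positive semidefinite cone has no exact SOCP representation. Braun et al.\ \cite{BFPS15} and Fawzi \cite{Faw21} proved that certain spectrahedra, including the set of density matrices, have no small polyhedral approximations. For combinatorial problems, strong lower bounds on approximate formulations are given in \cite{CLRS16,KMR17} and, more recently, in \cite{KoL26,BI26}. These results do not determine how well a design criterion can be approximated. Indeed, $\cM(w)$ ranges over a cone with only $n$ generators, and this is what makes the formulations of \cite{SaH15} possible.

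In this paper, we answer the question for all unitarily invariant norms, up to a factor $k^{o(1)}$. Let $\varphi(r)$ be the value of $\cN$ at an orthogonal projection of rank $r$, and define
\begin{equation}\label{kappa}
\kappa:=\max\left\{\frac{s\,\varphi(r)}{r\,\varphi(s)}:\ r,s\mbox{ integers},\ 1\le r\le s\le \min\{k,r^2\}\right\}.
\end{equation}
We construct an SOCP of polynomial size that approximates the criterion within $O(\kappa\log^{3/2}k)$ on every design space. We then prove that, for fixed $\eps>0$, the factor $\kappa k^{-\eps}$ requires size $\exp(k^{\Omega(1)})$ on some design problems with $k<m\le n\le k^{O(1)}$. For the $p$th mean criterion, $\kappa$ has order $k^{(1+1/p)/2}$. This is the square root of the factor obtained by using the A-criterion as a surrogate.

The paper is organized as follows. Subsection~\ref{sec:notation} fixes notations. In Section~\ref{sec:form}, we define approximate formulations and review what the A-criterion provides. Section~\ref{sec:upper} presents our formulation, and Section~\ref{sec:lower} establishes the matching lower bound. In Section~\ref{sec:classical}, we specialize the results to criteria (ii)--(iv). Section~\ref{conclude} contains concluding remarks. The hard instances are constructed in the appendix.

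\subsection{Notations}\label{sec:notation}

We write $[n]=\{1,\ldots,n\}$. The vector of all ones is $e$, the $i$th coordinate vector is $\delta_i$, and $\D(x)$ is the diagonal matrix with diagonal $x$. The Euclidean norm and the operator norm are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the smallest singular value by $\sigma_{\min}$. For a complex matrix $X$, $X^T$ is the transpose and $X^*$ the conjugate transpose. The eigenvalues of $C\succeq0$ are $\lambda_1\ge\cdots\ge\lambda_k$, and $\|C\|_{(r)}:=\lambda_1+\cdots+\lambda_r$. For a signed measure $\nu$, we write $\nu(f)$ for $\int f\,d\nu$ and $\|\nu\|$ for the total variation. The $L^t$ norm of a function is $\|\cdot\|_t$. All functions are assumed measurable.

\section{Conic formulations}\label{sec:form}

Let $\cK_1,\ldots,\cK_q$ be closed convex cones of dimension at most $u$. Let $\cQ\subseteq\Omega\times\Re$ be an affine image of the intersection of $\cK_1\times\cdots\times\cK_q$ with an affine subspace, and set $\psi(w):=\sup\{t:\ (w,t)\in\cQ\}$. We call $\cQ$ an {\em $\alpha$-formulation} of {\em size} $q$ and {\em block dimension} $u$ if
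\begin{equation}\label{formulation}
\frac{1}{\alpha\,\cN(C(w))}\ \le\ \psi(w)\ \le\ \frac1{\cN(C(w))}\qquad\mbox{for all positive }w\in\Omega .
\end{equation}
A maximizer of $\psi$ over any set of positive designs then has efficiency at least $1/\alpha$ in that set.

\begin{remark}
A second-order cone of dimension $j$ can be written using $O(j)$ three-dimensional ones. Thus block dimension $3$ covers linear and second-order cone programs, as well as exponential and three-dimensional power cones. The coefficients of a formulation may depend on $A_1,\ldots,A_n$ and $K$ in any way.
\end{remark}

The following assumption is in force throughout.

\begin{assumption}\label{assump}
$\cN(C)$ is a norm of the vector of eigenvalues of $C$, and this norm is invariant under permutations and sign changes of the coordinates.
\end{assumption}

\begin{lemma}\label{norm}
The function $\varphi(r)$ is nondecreasing and $\varphi(r)/r$ is nonincreasing. Moreover, for $C\succeq0$,
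\[
\cN_0(C):=\max_{r\in[k]}\frac{\varphi(r)}r\|C\|_{(r)}\ \le\ \cN(C)\ \le\ (1+\log_2k)\,\cN_0(C).
\]
\end{lemma}
\begin{proof}
The norm does not increase when we keep the $r$ largest eigenvalues and then average over their permutations. This gives the first inequality, and applying it to projections gives the monotonicity statements. The eigenvalues with indices in $[2^j,2^{j+1})$ form a vector of norm at most $\lambda_{2^j}\varphi(2^j)\le\cN_0(C)$. Summing over $j$ gives the second inequality.
\end{proof}

In particular, $\varphi(k)\tr(C)/k\le\cN(C)\le\varphi(1)\tr(C)$. The exact formulation of the A-criterion in \cite{SaH15} therefore yields an $\alpha$-formulation with $\alpha=k\varphi(1)/\varphi(k)$. This factor is at least $\kappa$ and can be as large as $k$, whereas $\kappa\le\sqrt k$.

\section{SOCP formulation for a class of convex optimality criteria}\label{sec:upper}

Let $n'=\sum_i{\rm rank}(A_i)$. Factoring each $A_i$, we can write $\cM(w)=XWX^T$, where $X\in\Re^{m\times n'}$ is fixed and $W$ is diagonal, with $w_i$ repeated ${\rm rank}(A_i)$ times. Let $\cF$ be the cone of sums of positive semidefinite $n'\times n'$ matrices, each supported on a principal submatrix of order at most two. This is the cone of matrices of factor width two \cite{BCPT05}, used in \cite{AhM19} to replace semidefinite constraints by second-order cone constraints.

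For $r\in[k]$, let $\psi_r(w)$ be the supremum of those $t\ge0$ for which there exist $L\in\Re^{n'\times k}$ and a symmetric matrix $B$ with
\begin{equation}\label{socp}
\begin{array}{c}
tKK^T=\frac12(XLK^T+KL^TX^T)+XBX^T,\\[4pt]
\tr(L^TW^{-1}L)\le t,\qquad W-rB\in\cF .
\end{array}
\end{equation}
As a system in $(w,t,L,B)$, this can be written with $O(n'^2)$ three-dimensional second-order cones. The choice $B=0$ is closely related to the formulation of the A-criterion in \cite{SaH15}.

\begin{proposition}\label{kyfan}
Let $w>0$ and $C=C(w)$. Then for all $r,s\in[k]$,
\[
\frac13\|C\|_{(r)}\ \le\ \frac1{\psi_r(w)}\ \le\ \max\Big\{\|C\|_{(s)},\ 2r\Big(\sum_{i>s}\lambda_i^2\Big)^{1/2}\Big\}.
\]
\end{proposition}
\begin{proof}
Let $u_1,\ldots,u_k$ be orthonormal eigenvectors of $C$, and let $y_i=\cM(w)^{-1}Ku_i/\lambda_i$. Then $K^Ty_i=u_i$ and $y_i^T\cM(w)y_i=1/\lambda_i$. Suppose that \eqref{socp} holds, and put $t_i=\|W^{-1/2}Lu_i\|^2$, so that $\sum_it_i\le t$. Evaluating the equation in \eqref{socp} at $y_i$ and using $rB\preceq W$, we obtain
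\[
t\le\sqrt{t_i/\lambda_i}+1/(r\lambda_i).
\]
Multiplying by $\lambda_i$ and summing over $i\le r$ gives $t\|C\|_{(r)}\le(t\|C\|_{(r)})^{1/2}+1$. Hence $t\|C\|_{(r)}\le3$.

For the second inequality, let $1/t$ be its right-hand side. The matrix $L_0=WX^T\cM(w)^{-1}K$ satisfies $XL_0=K$ and $L_0^TW^{-1}L_0=C$. Let $\Pi$ be the orthogonal projection onto the span of $u_1,\ldots,u_s$, and set
\[
L=tL_0\Pi,\qquad B=tL_0(I-\Pi)L_0^T .
\]
The equation in \eqref{socp} holds, and $\tr(L^TW^{-1}L)=t^2\|C\|_{(s)}\le t$. The matrix $B'=rW^{-1/2}BW^{-1/2}$ has $\|B'\|_F=rt(\sum_{i>s}\lambda_i^2)^{1/2}\le1/2$. Its entrywise absolute value $|B'|$ thus has norm at most $1/2$, and $z=\sum_{j\ge0}|B'|^je$ is a positive vector with $|B'|z\le z$. It follows that $\D(z)(I-B')\D(z)$ is diagonally dominant with nonnegative diagonal, and so lies in $\cF$. Since $\cF$ is invariant under positive diagonal scaling, $W-rB\in\cF$.
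\end{proof}

\begin{theorem}\label{upper}
Under Assumption~\ref{assump}, every design problem has an $\alpha$-formulation by $O(kn'^2)$ three-dimensional second-order cones, with $\alpha=12\,\kappa\,(1+\log_2k)^{3/2}$.
\end{theorem}
\begin{proof}
Let $\Lambda=1+\log_2k$ and
\[
\psi(w)=\frac1{3\Lambda}\min_{r\in[k]}\frac{r\,\psi_r(w)}{\varphi(r)} .
\]
This function is described by $k$ copies of \eqref{socp}. By Proposition~\ref{kyfan} and Lemma~\ref{norm}, $\psi(w)\le1/(\Lambda\cN_0(C))\le1/\cN(C)$.

For the other direction, fix $r$ and let $s=\min\{k,r^2\}$. Then
\[
\|C\|_{(s)}\le\cN_0(C)\frac s{\varphi(s)}\le\kappa\,\cN_0(C)\frac r{\varphi(r)} .
\]
For $s<i\le k$, the pair $(\lceil\sqrt i\rceil,i)$ is admissible in \eqref{kappa} and $\lceil\sqrt i\rceil\ge r$. Hence
\[
\lambda_i\le\frac{\cN_0(C)}{\varphi(i)}\le\frac{2\kappa\,\cN_0(C)}{\sqrt i\,\varphi(r)} .
\]
Since $\sum_{i\le k}1/i\le\Lambda$, Proposition~\ref{kyfan} yields $1/\psi_r(w)\le4\kappa\sqrt\Lambda\,\cN(C)\,r/\varphi(r)$. This proves \eqref{formulation}.
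\end{proof}

\section{Optimality of the approximation factor}\label{sec:lower}

Our main theorem shows that the factor $\kappa$ cannot be improved by any power of $k$.

\begin{theorem}\label{lower}
For every $\eps\in(0,1)$ there are $c_1,c_2,k_0>0$ with the following property. For every $k\ge k_0$ and every $\cN$ satisfying Assumption~\ref{assump}, there is a design problem with rank-one $A_i$ and $m\le n\le k^{c_2}$ for which every $\alpha$-formulation with $\alpha\le\kappa k^{-\eps}$ and block dimension at most $k^{c_1}$ has size at least $\exp(k^{c_1})$.
\end{theorem}

The proof rests on the next proposition, which does not involve $\cN$. It is proved in the appendix.

\begin{proposition}\label{hard}
Fix $\gamma\in(0,1/100]$. Let $\ell$ be a sufficiently large power of two, $D=\lceil\ell^\gamma\rceil$ and $r=\lfloor\sqrt\ell/D^{20}\rfloor$. There is a design problem with $\ell$ parameters of interest, rank-one $A_i$ and $n\le\ell^{O(1)}$, together with a finite set $\cW$ of positive weight vectors, a set $\cY\subseteq\Re^{m\times r}$ and a finite signed measure $\nu$ on $\cW\times\cY$, such that:
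\begin{enumerate}[{\rm (a)}]
\item $C(w)\preceq20I$ for $w\in\cW$, and $\sigma_{\min}(K^TY)\ge\sqrt\ell/2$ for $Y\in\cY$;
\item the function $F(w,Y)=\tr(Y^T\cM(w)Y)$ is at most $\ell^{O(1)}$, and $\nu(F)=O(D^5r\sqrt\ell)$;
\item $1/2\le\nu(1)\le2$, and $\nu(fh)\ge-D^{-D/4}$ for all $f:\cW\to[0,1]$ and $h:\cY\to[0,1]$.
\end{enumerate}
The vectors in $\cW$ are not normalized, and the implied constants depend only on $\gamma$.
\end{proposition}

Part (a) forces $F$ to be at least of order $r\ell$ everywhere. Its $\nu$-average is smaller by almost a factor $\sqrt\ell$, although $\nu$ is nearly nonnegative on products. To use this, we factor slacks as in \cite{Yan91,GPT13}.

\begin{proof}[Proof of Theorem~\ref{lower}]
Since \eqref{formulation} implies $\alpha\ge1$, we may assume $\kappa\ge k^\eps$. Let $(r_*,s_*)$ attain the maximum in \eqref{kappa}; then $s_*\ge\kappa\ge k^\eps$. Let $\ell$ be the power of two in $(s_*/2,s_*]$, and apply Proposition~\ref{hard} with $\gamma=\eps/100$. Add $k-\ell$ parameters of interest, each observed directly at a new design point. Give these points weight $k$ in every $w\in\cW$, and extend every $Y$ by zero rows. This leaves $F$ unchanged, and $\cN(C(w))\le20\varphi(\ell)+\varphi(1)\le21\varphi(\ell)$ on $\cW$.

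Consider an $\alpha$-formulation $\cQ$ with $\alpha\le\kappa k^{-\eps}$, size $q$ and block dimension $u\le\sqrt D$. For any $w>0$ we have $\cM(w)\succeq KC(w)^{-1}K^T$. By (a) and Lemma~\ref{norm},
\[
F(w,Y)\ge\frac\ell4\sum_{i\le r}\frac1{\lambda_i}\ge\frac{\ell r^2}{4\|C(w)\|_{(r)}}\ge\frac\beta{\cN(C(w))},\qquad\beta:=\frac{\ell r\varphi(r)}4 .
\]
Thus $F(w,Y)-\beta t\ge0$ at the points of $\cQ$ with $w>0$, and by convexity on all of $\cQ$.

Let $t_0=1/(22\alpha\varphi(\ell))$. For each $w\in\cW$, choose $t(w)\ge t_0$ such that $(w,t(w))/e^Tw\in\cQ$, and choose a preimage $(\xi_1(w),\ldots,\xi_q(w))$ of this point. Replace each $\cK_i$ by the polyhedral cone generated by $\{\xi_i(w):w\in\cW\}$. By linear programming duality,
\[
\frac{F(w,Y)-\beta t(w)}{e^Tw}=g_0(Y)+\sum_{i=1}^q\langle g_i(Y),\xi_i(w)\rangle ,
\]
where every term is nonnegative. The multipliers are measurable if we take those of least norm. Consequently,
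\begin{equation}\label{factor}
F-\beta t_0=F_1+\cdots+F_{q+2}\quad\mbox{on }\cW\times\cY,
\end{equation}
where $0\le F_i\le\ell^{O(1)}$ and, for each $i$, the functions $F_i(w,\cdot)$ span a space of dimension at most $u$.

We first integrate the left-hand side of \eqref{factor}. Since $r\le\sqrt{s_*}\le r_*$, Lemma~\ref{norm} gives $\varphi(r)/\varphi(\ell)\ge r\kappa/s_*\ge r\kappa/(2\ell)$. Hence $\beta t_0\ge r^2k^\eps/176$, whereas $\nu(F)=O(D^{25}r^2)=O(r^2k^{\eps/4})$. So $\nu(F-\beta t_0)\le-1$ for large $k$.

We next bound $\nu(F_i)$ from below. Among the functions $F_i(w,\cdot)$, choose a basis $F_i(w^j,\cdot)$ of their span with maximal absolute determinant. By Cramer's rule, $F_i(w,\cdot)=\sum_ja_j(w)F_i(w^j,\cdot)$ with $|a_j(w)|\le1$. Let $\eta=\exp(-\sqrt D)$. Partition $\cW$ into at most $(3/\eta)^u\le\exp(2D)$ classes, on each of which every $a_j$ varies by at most $\eta$. If $\bar w$ is a fixed representative of the class of $w$, then
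\[
F_i(w,Y)=F_i(\bar w,Y)+\sum_j(a_j(w)-a_j(\bar w))F_i(w^j,Y).
\]
The first term is a sum of nonnegative products, one for each class. For the others we use $|\nu(fh)|\le3\|f\|_\infty\|h\|_\infty$, which follows from (c) and Lemma~\ref{tools}(a). We obtain
\[
\nu(F_i)\ge-\ell^{O(1)}\big(\exp(2D)D^{-D/4}+3u\eta\big)\ge-\ell^{O(1)}\eta .
\]
It now follows from \eqref{factor} that $q+2\ge\ell^{-O(1)}\exp(\sqrt D)$. Since $D\ge(k^\eps/2)^\gamma$, the theorem holds with $c_1=\eps\gamma/3$.
\end{proof}

\section{Approximation factors for classical optimality criteria}\label{sec:classical}

We now evaluate $\kappa$ for the criteria of Section~\ref{intro}. For the $p$th mean criterion, $\varphi(r)=r^{-1/p}$, so the ratio in \eqref{kappa} is $(s/r)^{1+1/p}$. The largest admissible value of $s/r$ lies between $\sqrt k/2$ and $\sqrt k$. The E-criterion is the case $p=-\infty$. Theorems~\ref{upper} and~\ref{lower} thus give the following result.

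\begin{corollary}
Let $-\infty\le p\le-1$ and $k\ge2$. On every design space, the homogeneous $p$th mean criterion has an SOCP formulation of polynomial size with factor $O(k^{(1+1/p)/2}\log^{3/2}k)$. For every $\eps>0$ and all large $k$, the factor $k^{(1+1/p)/2-\eps}$ requires size $\exp(k^{\Omega(1)})$ on some design problem with $n\le k^{O(1)}$. The constants in the last two exponents depend on $\eps$.
\end{corollary}

For example, the optimal exponent is $1/4$ when $p=-2$.

For the sum of the $j$ largest eigenvalues, $\varphi(r)=\min\{r,j\}$. For given $s$ the best choice in \eqref{kappa} is $r=\lceil\sqrt s\rceil$. The ratio is then $1$ if $s\le j$, and $\min\{s/j,\ s/\lceil\sqrt s\rceil\}$ otherwise.

\begin{corollary}
For the Ky Fan criterion of order $j$, the number $\kappa$ in Theorems~\ref{upper} and~\ref{lower} is within a factor two of $\min\{\sqrt k,\ k/j\}$.
\end{corollary}

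Thus, up to $k^{o(1)}$, the A-criterion is already a best surrogate when $j\ge\sqrt k$, while every order $j\le\sqrt k$ is as hard to approximate as the E-criterion.

\section{Concluding remarks}\label{conclude}

We have shown that the worst-case quality of small conic formulations for a norm-based design criterion is governed by the single number $\kappa$. The systems \eqref{socp} achieve it for all norms, up to logarithmic factors.

The lower bound has two limitations. First, it concerns formulations of the criterion as a function of $w$. It does not restrict semidefinite formulations with large blocks, or direct methods such as that of \cite{LuP13}. Second, it is asymptotic, and its instances have many nuisance parameters. We have not determined the best factor when $K=I$. It would also be interesting to know whether the loss $k^\eps$ can be reduced to a power of $\log k$.

\appendix
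\section*{Appendix}
\setcounter{section}{1}

We prove Proposition~\ref{hard}, writing $k$ in place of $\ell$. Throughout, $k$ is large, $D=\lceil k^\gamma\rceil$, $r=\lfloor\sqrt k/D^{20}\rfloor$ and $\theta=\exp(-D^2)$. Note that $r\ge D^4$.

We first build a signed law on sparse matrices under which a small linear image behaves like a matrix with orthonormal columns. We then multiply this image by Gaussian matrices, which produces dense linear equations. These are replaced by sparse flow equations, and the variables are hidden among random copies. The design problem is read off at the end.

\subsection{Preliminaries}

We use three standard facts.
\begin{itemize}
\item The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+\sqrt{2t}$ of $\sqrt a$ with probability at least $1-2\exp(-t)$ \cite{DaS01}.
\item Let $Y_i$ be independent centered complex $r\times r$ matrices with $\|Y_i\|\le R$, and suppose that $\sum\E Y_iY_i^*$ and $\sum\E Y_i^*Y_i$ have norm at most $\sigma^2$. Then $\|\sum Y_i\|=O(\sigma\sqrt t+Rt)$ with probability at least $1-2r\exp(-t)$ (matrix Bernstein inequality \cite{Tro12}).
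\item A polynomial $P$ of degree $j$ in Gaussian variables satisfies $\|P\|_t\le t^{j/2}\|P\|_2$ for $t\ge2$ \cite{Jan97}.
\end{itemize}
For a square integrable function $h$ of a standard Gaussian vector, let $h_j=\E\nabla^jh/\sqrt{j!}$ be its $j$th Hermite tensor, defined through integration by parts. Then $\sum_j\|h_j\|^2=\|h\|_2^2$.

Our signed measures live on triples $(G,Z,v)$, where $v=(v_1,\ldots,v_N)$ consists of {\em hidden variables} with finite ranges. Such a measure $\nu$ is {\em $(d,\tau)$-positive} if $\nu(fh)\ge-\tau$ whenever $f=f(G)$ and $h=h(Z,v_J)$ take values in $[0,1]$ and $|J|\le d$.

\begin{lemma}\label{tools}
\begin{enumerate}[{\rm (a)}]
\item Let $\nu$ be $(d,\tau)$-positive. If $|f'|\le f$ are functions of $G$, and $|h'|\le h$ are functions of $(Z,v_J)$ with $|J|\le d$, then
\[
|\nu(f'h')|\le\nu(fh)+4\tau\|f\|_\infty\|h\|_\infty .
\]
\item For random variables $h\in[0,1]$ and $P$, we have $|\E hP|\le3(\E h+\theta)\|P\|_{D^2}$. In the Gaussian case, $\|h_j\|\le3D^j(\E h+\theta)$.
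\item For $|J|\le d$, let $\nu_J$ be a signed measure on $(G,Z,v_J)$ with $\|\nu_J\|\le M$. Suppose that $|\nu_J(fh)-\nu_{J\cup\{i\}}(fh)|\le\tau$ for $|J|<d$ and all $f(G)$, $h(Z,v_J)$ with values in $[0,1]$. Then there is $\nu$ with $\|\nu\|\le(2N+1)^dM$ and $|\nu(fh)-\nu_J(fh)|\le(2N+1)^d\tau$ for $|J|\le d$ and all such $f,h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $2(fh\pm f'h')=(f+f')(h\pm h')+(f-f')(h\mp h')$.

For (b), combine H\"older's inequality with $x^{1-1/t}\le3(x+\exp(-t))$, $t=D^2$. Then let $P$ be the degree $j$ part of $h$.

For (c), extend each $\nu_J$ by giving fixed default values to the other hidden variables, and set
\[
\nu=\sum_{|S|\le d}\ \sum_{J'\subseteq S}(-1)^{|S\setminus J'|}\nu_{J'} .
\]
The terms with $S\subseteq J$ add up to $\nu_J$. For any other $S$, pick $i\in S\setminus J$ and pair $J'$ with $J'\cup\{i\}$. Each pair contributes at most $\tau$ in absolute value.
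\end{proof}

\subsection{A signed law on sparse matrices}

Let $U$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. Let $H=(I\ \ U)$, with columns $x_1,\ldots,x_{2k}$, so that $|x_i^Tx_j|\le k^{-1/2}$ for $i\ne j$. Put
\[
\beta^2=\frac{r\sqrt k}{D^5},\qquad a=\frac r{\beta\sqrt{2k}},\qquad\eps_0=2ka^2=\frac{D^5r}{\sqrt k}\le D^{-15},\qquad\rho=4k^{-1/4}.
\]
Let $\Gamma\in\Re^{k\times r}$ be standard Gaussian. Let $\zeta\in\Re^r$ be an independent centered Gaussian vector with covariance $D^{-3}(rI-ee^T)$, so that $e^T\zeta=0$. Set $s_{ic}=1$ for $i\le k$ and $s_{ic}=1-\eps_0\zeta_c/r$ for $i>k$.

We consider matrices $E\in\Re^{2k\times r}$ whose rows $E_i$ have the form $\sigma\delta_c^T$ with $\sigma=\pm1$ and $c\in[r]$. Define
\begin{equation}\label{mu}
\mu_i(\sigma\delta_c^T)=\frac{1+\zeta_c+\sigma\beta s_{ic}\,x_i^T\Gamma\delta_c}{2r},\qquad
\mu(E)=\E\prod_{i=1}^{2k}\mu_i(E_i).
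\end{equation}
Each $\mu_i$, and hence $\mu$, is a signed measure of total mass one.

Let $V=aHE$ and $z=(V^TV-I)/\rho$. The scalar functions
\[
g_1(y)=\big((1+\rho y)^{-1/2}-1\big)/\rho,\qquad g_2(y)=\big((1+\rho y)^{-1}-g_1(y)^2\big)^{1/2}
\]
are holomorphic and bounded by $2$ in the unit disc. Let $P_1,P_2$ be their Taylor polynomials of degree $D^2$, and define
\begin{equation}\label{X}
X_1=V+\rho VP_1(z),\qquad X_2=\begin{pmatrix}VP_1(z)\\VP_2(z)\end{pmatrix}.
\end{equation}
These are polynomials in $V$. With $g_i$ in place of $P_i$ we would have $X_i^TX_i=I$. Hence, even for complex $V$,
\begin{equation}\label{iso}
\|z\|\le1/4\quad\Longrightarrow\quad\|P_i(z)\|=O(1),\quad\|X_i^TX_i-I\|=O(4^{-D^2}).
\end{equation}
Let $T$ be the linear map $(G_1,G_2)\mapsto(G_1X_1,G_2X_2)$, where $G_1$ is $k\times k$ and $G_2$ is $8k\times2k$.

\begin{lemma}\label{core}
Let $|J|\le D$. Every value of $E_J=(E_i)_{i\in J}$ has positive $\mu$-measure. The conditional expectation $\tE$ under $\mu$, given any such value, satisfies for $0\le j\le D+1$
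\[
\|\tE\,T^{\otimes j}\|\le D^{-3j},\qquad\|\tE\,[T^{\otimes j}\otimes(I-TT^T)]\|\le D^{-3D}.
\]
\end{lemma}
\begin{proof}
Fix the values $E_i=\sigma_i\delta_{c_i}^T$ for $i\in J$.

{\em Step 1: integration by parts.} For a polynomial map $Q$, let $Q^J(\Gamma,\zeta)$ be the integral of $Q(V)$ over the rows outside $J$ with respect to $\prod_{i\notin J}\mu_i$. Up to the factor $(2r)^{-|J|}$, the $\mu$-integral of $Q(V)$ over our event is
\begin{equation}\label{cond}
\E\Big[Q^J\prod_{i\in J}\big(1+\zeta_{c_i}+\sigma_i\beta s_{ic_i}x_i^T\Gamma\delta_{c_i}\big)\Big].
\end{equation}
Expand the product. Each term is a product of Gaussian linear forms times $\chi Q^J$, where $\chi$ is a product of at most $D$ factors $s_{ic}$. Gaussian integration by parts gives a sum over partial matchings of the linear forms. A matched pair $\{i,j\}$ contributes its covariance. For two $\zeta$-forms this is $D^{-3}r\,{\bf1}[c_i=c_j]-D^{-3}$. For two $\Gamma$-forms it is at most $D^{-5}r\,{\bf1}[c_i=c_j]$ in absolute value. An unmatched form differentiates $\chi Q^J$ in the direction $D^{-3}(r\delta_{c_i}-e)$ or $\pm\beta x_i\delta_{c_i}^T$.

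Let $\|Q\|_\diamond$ be the supremum of $\|\E(\chi Q^J)(\Gamma+\Delta,\zeta+\Delta')\|$ over all such $\chi$ and all shifts
\[
\Delta=\beta\sum_{i\in J}t_ix_i\delta_{c_i}^T,\qquad\Delta'=D^{-3}\sum_{i\in J}t_i'(r\delta_{c_i}-e),
\]
with complex $|t_i|,|t_i'|\le D^2$. By Cauchy's estimate, the expectation of a derivative of order $j$ as above has norm at most $D^{-2j}\|Q\|_\diamond$.

Let $p_0=\sum(D^{-3}r)^{\#{\rm pairs}}$, summed over partial matchings of $J$ in which matched indices have equal $c_i$. The terms that use only these weights and no derivatives add up to $p_0\E Q^J$. Every other term arises from one of them by turning some pairs into $\Gamma$-pairs, adding pairs of weight $-D^{-3}$, and adding derivatives. So the other terms have total norm at most
\[
p_0\Big[(1+D^{-2})^D(1+D^{-3})^{D^2}(1+2D^{-2})^D-1\Big]\|Q\|_\diamond=O(p_0/D)\|Q\|_\diamond .
\]
The shifts satisfy $\|\Delta\|\le D^{-9}\sqrt k$ and $|\Delta_c'|\le r$. As $\eps_0\le D^{-15}$, it follows that $\|1\|_\diamond\le2$. Thus \eqref{cond} equals $(1+O(1/D))p_0>0$ for $Q=1$, and in general
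\begin{equation}\label{diamond}
\|\tE\,Q(V)\|\le2\|Q\|_\diamond .
\end{equation}
From now on we fix $\chi$ and a shift, and evaluate $\mu_i$, $s_{ic}$ and $\chi$ at $\tilde\Gamma=\Gamma+\Delta$, $\tilde\zeta=\zeta+\Delta'$.

{\em Step 2: a probabilistic representation.} Let $i\notin J$. Under $\mu_i$, every monomial involving two different coordinates of $aE_i$ has integral zero. The $j$th moment of coordinate $c$, for $j\ge1$, is
\[
m_{jc}=a^j(1+\tilde\zeta_c)/r\quad(j\mbox{ even}),\qquad m_{jc}=a^j\beta s_{ic}x_i^T\tilde\Gamma\delta_c/r\quad(j\mbox{ odd}).
\]
These are also the moments of a genuine complex random vector $\Xi_i$. To construct it, draw $j\ge1$ with probability $2^{-j}$. Draw an angle $\phi$ with density $(1+\cos j\phi)/(2\pi)$, and independent uniform $j$th roots of unity $\omega_1,\ldots,\omega_r$. With any fixed choice of roots, set
\[
\Xi_{ic}=\exp(\sqrt{-1}\,\phi)\,\omega_c\,(2^{j+1}m_{jc})^{1/j}.
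\]
Given $j$, a nonconstant monomial has mean zero unless it is a pure $j$th power, and $\Xi_{ic}^j$ has mean $2^jm_{jc}$. So the moments agree. Moreover, $|\Xi_{ic}|\le4\sup_j|m_{jc}|^{1/j}$.

Take the rows $\Xi_i$ independent given $(\Gamma,\zeta)$, and put $\Xi_i=0$ for $i\in J$. Then $Q^J$ is the conditional mean of $Q(V)$, where now
\[
V=\Xi^{(1)}+U\Xi^{(2)}+a\sum_{i\in J}x_iE_i
\]
and $\Xi^{(1)},\Xi^{(2)}$ are the upper and lower halves of $\Xi$. The last sum, including the factor $a$, has norm at most $D/\sqrt k$.

{\em Step 3: concentration.} Let $V'$ be an independent copy of $V$, with its own $(\Gamma,\zeta)$ and the same shift. We claim that, outside an event of probability $k^{O(1)}\exp(-D^4)$,
\begin{equation}\label{conc}
|\chi|\le2,\qquad\|V\|=O(D^2),\qquad\|V^TV-I\|\le k^{-1/4},\qquad\|V'^*V\|=O(D^{-18}).
\end{equation}
All estimates in this step hold outside such an event. We have $|\tilde\zeta_c|\le2r$, so $|s_{ic}-1|\le2\eps_0$ and $|\chi|\le2$.

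Write $\Xi^{(b)}=M_b+W_b$, where $M_b$ is the conditional mean. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spans of $\{x_i:i\in J,\ i\le k\}$ and $\{x_i:i\in J,\ i>k\}$. With $S=I-\eps_0\D(\tilde\zeta)/r$,
\[
M_1=(I-\Pi_1)\tilde\Gamma/\sqrt{2k},\qquad UM_2=(I-\Pi_2)\tilde\Gamma S/\sqrt{2k}.
\]
These matrices have norm $O(1)$. For $i\notin J$ we have $\|x_i^T\Delta\|\le1$ and $\|x_i^T\Pi_b\Delta\|\le1$. Hence the entries of $x_i^T\tilde\Gamma$ and $x_i^T\Pi_b\tilde\Gamma$ are $O(D^2)$, and all entries of $\Xi$ are $O(D^2/\sqrt k)$. When $j\ge2$ is drawn in Step~2, the conditional mean of $\Xi_i^*\Xi_i$ is diagonal. When $j=1$, it is $16$ times the corresponding product for the mean of $\Xi_i$. Therefore $\|\sum_i\E[\Xi_i^*\Xi_i\,|\,\Gamma,\zeta]\|=O(D^4)$. By the Bernstein inequality, $\Xi^*\Xi$ and $\Xi^T\Xi$ are within $O(D^6\sqrt{r/k})$ of their conditional means. In particular, $\|\Xi\|=O(D^2)$ and
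\begin{equation}\label{diagpart}
\Xi^T\Xi=I-S+O(D^6\sqrt{r/k}).
\end{equation}

Call a complex $k\times r$ matrix $Y$ {\em flat} if $\|Y\|=O(D^2)$ and the entries of $x_i^TY$ are $O(D^4/\sqrt k)$ for all $i\notin J$. The bounds above show that $M_1$ and $UM_2$ are flat. By Hoeffding's inequality, so are $W_1$ and $UW_2$. If $Y$ is flat and conditionally independent of $W_1$, the Bernstein inequality applied to $\sum_{i\le k}(x_i^TY)^T(W_1)_i$, with $\sigma=O(D^6\sqrt{r/k})$ and $R=O(D^6r/k)$, gives
\begin{equation}\label{flat}
\|Y^TW_1\|=O(D^8\sqrt{r/k})=O(D^{-2}k^{-1/4}).
\end{equation}
The same holds with $UW_2$ in place of $W_1$. Thus $\Xi^{(1)T}U\Xi^{(2)}$ is within $O(D^{-2}k^{-1/4})$ of $M_1^TUM_2$.

Split $\Delta=\Delta_1+\Delta_2$ according to whether $i\le k$ or $i>k$. Since $\Pi_b\Delta_b=\Delta_b$,
\[
M_1^TUM_2=\frac1{2k}(\Gamma+\Delta_2)^T(I-\Pi_1)(I-\Pi_2)(\Gamma+\Delta_1)S .
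\]
The part quadratic in $\Delta$ is $O(D/\sqrt k)$, because $\Pi_2(I-\Pi_1)(I-\Pi_2)=-\Pi_2\Pi_1(I-\Pi_2)$ and $\|\Pi_2\Pi_1\|\le D/\sqrt k$. Also, $\Gamma^T\Gamma/k=I+O(\sqrt{r/k})$, and $\|\Gamma^TY\|=O(\sqrt r\|Y\|)$ for any fixed $Y$ of rank at most $r$. Hence $M_1^TUM_2=S/2+O(\sqrt{r/k})$. Adding the two cross terms to \eqref{diagpart} gives $V^TV=I+O(D^{-2}k^{-1/4})$.

Finally, the terms of $V'^*V$ that contain some $W_b$ or $W_b'$ are bounded by \eqref{flat}. The products of conditional means are $O(\sqrt{r/k}+\|\Delta\|^2/k)=O(D^{-18})$. This proves \eqref{conc}.

{\em Step 4: conclusion.} With $T'$ and $\chi'$ belonging to the independent copy,
\[
\|\E\chi T^{\otimes j}\|^2=\|\E\chi\overline{\chi'}\,(TT'^*)^{\otimes j}\|\le\E|\chi\chi'|\,\|TT'^*\|^j .
\]
When \eqref{conc} holds for both copies, \eqref{X} and \eqref{iso} give
\[
\|TT'^*\|=\max_b\|X_b'^*X_b\|=O(D^{-18}),\quad\|T\|=O(D^2),\quad\|I-TT^T\|=O(4^{-D^2}).
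\]
The quantities to be averaged have degree $O(D^3)$ in $V$, and $\|V\|\le k^{O(1)}(1+\|\Gamma\|+\|\zeta\|)^2$ always holds. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $k^{O(D^3)}\exp(-D^4/2)$. Both bounds now follow from \eqref{diamond}, the first being trivial for $j=0$.
\end{proof}

\subsection{Multiplication by Gaussian matrices}

Let $G=(G_1,G_2)$ be as above, and let $Z=(Z_1,Z_2)\in\Re^{k\times r}\times\Re^{8k\times r}$. The sets
\begin{align*}
\cG&=\{G:\ \|G_1\|\le3\sqrt k,\ \sigma_{\min}(G_2)\ge\sqrt k\},\\
\cZ&=\{Z:\ \sigma_{\min}(Z_1)\ge\sqrt k/2,\ \|Z_1\|_F^2+\|Z_2\|_F^2\le16kr\}
\end{align*}
have standard Gaussian measure $1-o(1)$. For $G\in\cG$, let $G_2^\dagger$ be the pseudoinverse of $G_2$ and put
\[
B_1=aG_1H,\qquad B_2=\rho G_1(I\ \ 0)G_2^\dagger,\qquad R=Z_1-B_2Z_2-B_1E .
\]
Then $\|B_1\|\le3\sqrt{\eps_0}$ and $\|B_2\|\le3\rho$. By \eqref{X},
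\begin{equation}\label{R}
R=(Z_1-G_1X_1)-B_2(Z_2-G_2X_2).
\end{equation}
The hidden variables in the next lemma are the rows of $E$. Our use of hypercontractivity here follows an idea of \cite{KlR11,Faw21}.

\begin{lemma}\label{gauss}
Let $\tau=D^{-D}$. There is a $(D,\tau)$-positive measure $\nu_1$ on triples $(G,Z,E)$ with $G\in\cG$ and $Z\in\cZ$ such that $\nu_1(1)=1+o(1)$ and $\|\nu_1\|\le k^{2D}$. Moreover, $|\nu_1(R_{lc}fh)|\le\tau$ for all $l,c$ whenever $f(G)$ and $h(Z,E_J)$ are bounded by $1$ in absolute value and $|J|<D$.
\end{lemma}
\begin{proof}
For each $E$, the bilinear form $\sum_{j\le D}\langle T^{\otimes j}f_j,h_j\rangle$ is the integral of $f(G)h(Z)$ against a polynomial density relative to the standard Gaussian measure. Let $\nu_0$ be the signed measure obtained by weighting these densities by $\mu(E)$.

Let $f,h\in[0,1]$ and condition on a value of $E_J$, $|J|\le D$. By Lemmas~\ref{core} and~\ref{tools}(b), the conditional integral of $fh$ is at least
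\[
\E f\,\E h-9\sum_{j\ge1}D^{-j}(\E f+\theta)(\E h+\theta)\ge-3\theta .
\]
The law of $E_J$ is a probability measure, so $\nu_0$ is $(D,\tau)$-positive. The conditional density is the kernel of an operator of norm at most $1$ and rank at most $(9kr+1)^D$. Hence the marginal of $\nu_0$ on $(G,Z,E_J)$ has total variation at most $(9kr+1)^{D/2}$.

For fixed $E$ and a coordinate vector $\delta$, the integral of $\langle\delta,Z-TG\rangle fh$ equals
\begin{align*}
&\sum_{j<D}\sqrt{j+1}\,\langle T^{\otimes j}f_j\otimes(I-TT^T)\delta,\ h_{j+1}\rangle\\
&\qquad+\sqrt{D+1}\,\big(\langle T^{\otimes D}f_D\otimes\delta,h_{D+1}\rangle-\langle T^{\otimes(D+1)}f_{D+1},h_D\otimes\delta\rangle\big).
\end{align*}
It suffices to check this for $f=\exp(\langle x,G\rangle-\|x\|^2/2)$ and $h=\exp(\langle y,Z\rangle-\|y\|^2/2)$, which span dense subspaces. With $t=\langle Tx,y\rangle$, both sides are then
\[
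\langle\delta,(I-TT^T)y\rangle\sum_{j<D}t^j/j!+\langle\delta,y-Tx\rangle\,t^D/D! .
\]
By Lemma~\ref{core}, $|\nu_0(\langle\delta,Z-TG\rangle fh)|\le D^{-2D}$ when $|f|,|h|\le1$. For $f$ supported on $\cG$, \eqref{R} expresses $R_{lc}fh$ as a sum of $8k+1$ such terms. So $|\nu_0(R_{lc}fh)|\le\tau$.

Now restrict $\nu_0$ to $\cG\times\cZ$. Its mass becomes $1+o(1)$ by Lemma~\ref{core}. Apply Lemma~\ref{tools}(c), with error zero, to its marginals on at most $D$ rows. The resulting $\nu_1$ has the same marginals, and $\|\nu_1\|\le(4k+1)^D(9kr+1)^{D/2}\le k^{2D}$. The last assertion is preserved because $R_{lc}fh$ is a sum of functions of at most $D$ rows.
\end{proof}

\subsection{Sparse equations}

Stack $Z_1,Z_2,E$ into $\xi\in\Re^{11k\times r}$, and let $b=(I\ \ {-B_2}\ \ {-B_1})$. Then $R=b\xi$, $|b_{lj}|\le1$ and $|\xi_{jc}|\le k$. Let $\hat b$ be $b$ rounded entrywise to the nearest multiple of $k^{-20}$.

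For each $(l,c)\in[k]\times[r]$, take an $11k\times11k$ grid graph with arbitrarily oriented edges. The top vertex of column $j$ is called {\em terminal} $j$. Each edge carries a variable ranging over the multiples of $k^{-5}$ in $[-k^{40},k^{40}]$. The hidden variables are now the edge variables and the rows of $E$, so $N\le k^4$. The {\em imbalance} $\iota_x$ of a vertex $x$ of grid $(l,c)$ is its net outflow, minus $\hat b_{lj}\xi_{jc}$ if $x$ is terminal $j$. Thus
\begin{equation}\label{sum}
\sum_{x\ {\rm in\ grid}\ (l,c)}\iota_x=-\sum_j\hat b_{lj}\xi_{jc}.
\end{equation}
We mask the flows by random circulations, in the manner of additive secret sharing.

\begin{lemma}\label{flow}
Let $d=\lfloor\gamma D/100\rfloor$. There is a $(d,D^{-D/2})$-positive measure $\nu_2$ with $\nu_2(1)=1+o(1)$, $\|\nu_2\|\le k^{3D}$ and $\nu_2(\iota_x^2)=O(k^{-10})$ for every vertex $x$.
\end{lemma}
\begin{proof}
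Fix a set $J$ of at most $d$ hidden variables. Let $\mathcal I$ be the set of triples $(l,c,j)$ such that $J$ contains a vertical edge in column $j$ of grid $(l,c)$. Choose a {\em sink} $j_0$, that is, an index which is not the last entry of any triple in $\mathcal I$. Let $u_{lcj}$ be the unit flow from terminal $j$ to terminal $j_0$ along the top row of grid $(l,c)$. Given $(G,Z,E)$, form the random flow
\[
\sum_{l,c,j}b_{lj}\xi_{jc}u_{lcj}+k^{20}\omega+k^{-5}\omega',
\]
where $\omega$ and $\omega'$ are independent standard Gaussian vectors on the space of circulations and on the space of all flows, respectively. Round each entry to the nearest allowed value. Applied to $\nu_1$, this procedure defines a signed measure $\nu_J$ on $(G,Z,v_J)$.

Let $\Sigma$ be the covariance of the noise on the edges in $J$, and let $\|u\|_*=\|\Sigma^{-1/2}u_J\|$. Then $\|u\|_*\le k^5\|u_J\|$. Also, $\|u\|_*\le k^{-20}\|u'\|$ whenever $u$ agrees on $J$ with a circulation $u'$. If $(l,c,j)\notin\mathcal I$, terminals $j$ and $j_0$ are joined by a path avoiding $J$: go down column $j$, along a row without edges of $J$, and up column $j_0$. Subtracting the unit flow on this path from $u_{lcj}$ leaves a circulation, so $\|u_{lcj}\|_*\le k^{-19}$.

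Let $f(G)$ and $h(Z,v_J)$ take values in $[0,1]$. After splitting $f$ into at most $k^{21d}$ parts, we may assume that $\hat b_{lj}$ is constant on its support for each $(l,c,j)\in\mathcal I$. Write the mean flow as $m_0+m$, where $m_0=\sum_{\mathcal I}\hat b_{lj}\xi_{jc}u_{lcj}$. Then $m$ is a sum of at most $k^3$ terms of the form
\begin{equation}\label{terms}
f'(G)\,(\xi_{jc}/k)\,u,\qquad|f'|\le1,\quad\|u\|_*\le k^{-13},
\end{equation}
with fixed vectors $u$. Let $\bar h(m)$ be the average of $h$ over the noise. Apart from its argument $m$, it depends only on $Z$ and at most $d$ rows of $E$. Its derivatives of order $j$ along $\|\cdot\|_*$-unit vectors are bounded by $\sqrt{j!}$ everywhere. At $m=0$ they are bounded by $3\sqrt{j!}\,D^j(\bar h(0)+\theta)$, by Lemma~\ref{tools}(b).

Expand $\bar h(m)$ at $0$ to order $\lfloor D/2\rfloor$ and substitute \eqref{terms}. The remainder is at most $k^{-5D}$, so its $\nu_1$-integral is at most $k^{-3D}$ in absolute value. Each term of positive order is a function of $G$ bounded by $1$, times a function of $Z$ and fewer than $D$ rows bounded by a multiple of $\bar h(0)+\theta$. These multiples add up to at most $3\sum_{j\ge1}(Dk^{-10})^j\le1$. Lemma~\ref{tools}(a) therefore gives
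\begin{equation}\label{twosided}
-O(\tau)\le\nu_J(fh)\le2\nu_1(f\bar h(0))+O(\tau).
\end{equation}

Next, replace $j_0$ by another sink $j_1$, keeping $m_0$. This adds $\sum_{l,c}R_{lc}u_{lc}'$ to $m$, where $u_{lc}'$ is the top row flow from $j_0$ to $j_1$ and $\|u_{lc}'\|_*\le k^{-19}$. The Taylor polynomial changes by a combination of functions $R_{lc}f'h'$ as in Lemma~\ref{gauss}, with coefficients of total absolute value at most $1$. The new remainder is at most $k^{-4D}$. So $\nu_J(fh)$ changes by $O(\tau)$.

A sink for $J\cup\{i\}$ is also a sink for $J$. Hence Lemma~\ref{tools}(c) applies with error $O(k^{21d}\tau)$, and we let $\nu_2$ be the resulting measure. Since $k^{26d}\le D^{0.26D}$, the claims on positivity, mass and total variation follow.

Finally, let $J$ consist of the hidden variables occurring in $\iota_x$. Apply \eqref{twosided} with $h=k^{-81}\iota_x^2$, separately for each value of the relevant entries of $\hat b$. The vertex $x$ is not in the column of the sink, so $m_0$ has imbalance zero at $x$. The circulation does not affect the imbalance, and the flow leaves $[-k^{40},k^{40}]$ with exponentially small probability. Thus $k^{81}\bar h(0)=O(k^{-10})$ everywhere. Lemma~\ref{tools}(a) and summation over the values of $\hat b$ give the last claim.
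\end{proof}

\subsection{Hiding the variables among copies}

Let $g$ be a positive integer. Given $(G,Z,v)$, choose $\pi\in[g]^N$ uniformly. Form an array $y=(y_{ij})_{i\in[N],j\in[g]}$ by setting $y_{i\pi_i}=v_i$ and drawing every other $y_{ij}$ independently and uniformly from the range of $v_i$. Applied to $\nu_2$, this defines a signed measure $\nu_3$ on $(G,\pi,Z,y)$. The next proof adapts the decomposition into blockwise dense parts of \cite{GLMWZ16,KMR17} to the side inputs $G$ and $Z$.

\begin{lemma}\label{copies}
For a suitable $g=k^{O(1)}$, we have $\nu_3(fh)\ge-D^{-D/4}$ for all $f(G,\pi)$ and $h(Z,y)$ with values in $[0,1]$.
\end{lemma}
\begin{proof}
Let $\tau_2=D^{-D/2}$ and $d_0=\lfloor d/2\rfloor$. Choose a constant $c_3$ such that $\Theta=k^{c_3}$ satisfies $\Theta^{d_0}\ge k^{4D}$. Let $d_1=\lfloor d_0/(c_3+5)\rfloor$.

For each $G$ we decompose $f(G,\cdot)$ greedily. Suppose that the current remainder $f'$ has $\E_\pi f'>\Theta^{-d_0}$. Choose a largest set $J$, and $\alpha\in[g]^J$, such that
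\[
\E_\pi\big[f'{\bf1}[\pi_J=\alpha]\big]\ge(\Theta/g)^{|J|}\E_\pi f',
\]
and remove the part $f'{\bf1}[\pi_J=\alpha]$. The left-hand side is at most $g^{-|J|}$, so $|J|<d_0$. Each pair $(J,\alpha)$ occurs at most once, and the final remainder has mean at most $k^{-4D}$.

Fix $(J,\alpha)$, taking its part to be zero for those $G$ for which it does not occur. For $S$ disjoint from $J$ and $\alpha'\in[g]^S$, let $f_{S,\alpha'}(G)$ be the mean over $\pi$ of this part times ${\bf1}[\pi_S=\alpha']$. By maximality of $J$,
\begin{equation}\label{dense}
0\le f_{S,\alpha'}\le(\Theta/g)^{|S|}f_\emptyset,\qquad f_\emptyset\le g^{-|J|}.
\end{equation}
Let $n_i$ be the size of the range of $v_i$, and let $\chi_{ij}=n_i{\bf1}[y_{ij}=v_i]-1$. Let $\E'$ denote expectation when $y_{i\alpha_i}=v_i$ for $i\in J$ and all other entries of $y$ are independent and uniform. Given $\pi$ with $\pi_J=\alpha$, the actual law of $y$ has density $\prod_{i\notin J}(1+\chi_{i\pi_i})$ relative to this law. Hence the part contributes
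\[
\sum_S\sum_{\alpha'}f_{S,\alpha'}(G)\,h_{S,\alpha'}(Z,v_{J\cup S}),\qquad h_{S,\alpha'}:=\E'\Big[h\prod_{i\in S}\chi_{i\alpha_i'}\Big],
\]
to the average of $fh$ given $(G,Z,v)$. Note that $|h_{S,\alpha'}|\le2^{|S|}$.

For $i\notin J$, the $\chi_{ij}$ are independent, centered and bounded by $\bar n=\max_in_i=k^{O(1)}$. Hoeffding's inequality gives $\|\sum_jt_j\chi_{ij}\|_{D^2}\le c_4\bar nD\|t\|$ for all $t\in\Re^g$, with an absolute constant $c_4$. Applying this and Minkowski's inequality for each $i\in S$ in turn, we get
\[
\Big\|\sum_{\alpha'}\pm\prod_{i\in S}\chi_{i\alpha_i'}\Big\|_{D^2}\le(c_4\bar nD\sqrt g)^{|S|}
\]
for any signs. So Lemma~\ref{tools}(b) yields
\begin{equation}\label{decay}
(\Theta/g)^{|S|}\sum_{\alpha'}|h_{S,\alpha'}|\le3(\eta/N)^{|S|}(h_\emptyset+\theta),\qquad\eta:=c_4N\bar nD\Theta/\sqrt g .
\end{equation}
Since $D/d_1$ is bounded, we can choose $g=k^{O(1)}$ such that $\eta\le1/4$ and $\eta^{d_1}\le k^{-4D}$.

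The functions $f_\emptyset$ of all parts add up to at most $1$. By \eqref{dense} and \eqref{decay}, the terms with $|S|>d_1$ and the final remainder add up to at most $3k^{-4D}$ in absolute value, for every $(G,Z,v)$. Their $\nu_2$-integral is at least $-3k^{-D}$.

For $1\le|S|\le d_1$, apply Lemma~\ref{tools}(a), first with \eqref{dense} and then with \eqref{decay}:
\[
\sum_{\alpha'}|\nu_2(f_{S,\alpha'}h_{S,\alpha'})|\le3(\eta/N)^{|S|}\nu_2(f_\emptyset h_\emptyset)+O(\tau_2)(2\Theta)^{|S|}g^{-|J|}.
\]
We have $3\sum_{j\ge1}\eta^j\le1$ and $\nu_2(f_\emptyset h_\emptyset)\ge-\tau_2g^{-|J|}$. Hence the terms with $|S|\le d_1$, including $S=\emptyset$, have total integral at least $-O(\tau_2)(2N\Theta+1)^{d_1}g^{-|J|}$. Summing over $(J,\alpha)$, we conclude that
\[
\nu_3(fh)\ge-O(\tau_2)(N+1)^{d_0}(2N\Theta+1)^{d_1}-3k^{-D}\ge-O(k^{3d}\tau_2)-3k^{-D}.
\]
The right-hand side is at least $-D^{-D/4}$.
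\end{proof}

\subsection{The design problem}

\begin{proof}[Proof of Proposition~\ref{hard}]
The model has one scalar parameter for each entry of $Z$, and $g$ scalar parameters for each entry of $E$ and for each edge. A vector $\pi\in[g]^N$ selects one copy of each row of $E$ and one copy of each edge. Given $(\hat b,\pi)$, we regard the row sums $\varsigma_j=\sum_c\xi_{jc}$ and the imbalances $\iota_x$ as linear forms in the selected parameters.

The regression vectors are the forms $\varsigma_j$ with $j>k$ and the forms $\iota_x$, as $(\hat b,\pi)$ varies, together with all coordinate forms. Each $A_i$ is the outer product of one regression vector with itself. A form depends on at most four entries of $\pi$ and one entry of $\hat b$, so $n=k^{O(1)}$. The parameters of interest are $\varsigma_1,\ldots,\varsigma_k$, which do not depend on $\pi$.

Given $(G,\pi)$, put weight $\rho^2$ on $\varsigma_j$ for $k<j\le9k$, weight $\eps_0$ on $\varsigma_j$ for $j>9k$, and weight $k^3$ on each $\iota_x$. Then add a small weight $w_0>0$ to every design point. The resulting vectors form the finite set $\cW$. Summing \eqref{sum} over $c$ gives
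\[
\varsigma_l=-\sum_{j>k}\hat b_{lj}\varsigma_j-\sum_c\ \sum_{x\ {\rm in\ grid}\ (l,c)}\iota_x\qquad(l\in[k]).
\]
This is an unbiased linear estimator. It uses $121k^2r\le k^3$ imbalances for each $l$, and different $l$ use disjoint sets of them. Let $\hat B_1,\hat B_2$ be the rounded matrices. By the Gauss--Markov theorem,
\[
C(w)\preceq\hat B_1\hat B_1^T/\eps_0+\hat B_2\hat B_2^T/\rho^2+I\preceq20I .
\]

The pair $(Z,y)$ assigns a value to every parameter. Column $c$ of $Y$ keeps the values of the parameters that belong to column $c$ of $\xi$ or to a grid $(l,c)$, and is zero elsewhere. These matrices form the bounded set $\cY$. We have $K^TY=Z_1$, which completes (a).

Let $\nu$ be the image of $\nu_3$. Since $w$ is a function of $(G,\pi)$ and $Y$ is a function of $(Z,y)$, part (c) follows from Lemmas~\ref{flow} and~\ref{copies}.

Finally, each row of $E$ has norm one, so
\[
F(w,Y)=\rho^2\|Z_2\|_F^2+2k\eps_0+k^3\sum_x\iota_x^2+w_0\sum_{i=1}^n\tr(Y^TA_iY),
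\]
where the imbalances are evaluated at the selected values $v_i=y_{i\pi_i}$. Choose $w_0$ so that the last term is at most $1$ on $\cY$. Then $F\le k^{O(1)}$. The first, second and last terms depend only on $Y$, and are bounded by $256r\sqrt k$, $2D^5r\sqrt k$ and $1$, respectively. By Lemma~\ref{tools}(a), their total integral is $O(D^5r\sqrt k)$. There are at most $k^4$ vertices, so by Lemma~\ref{flow} the third term has integral $O(k^{-3})$. This proves (b).
\end{proof}

\end{document}
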